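\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corol}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{defn}{\sc Definition}
\newtheorem{examp}{\sc Example}
\newtheorem{remk}{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{The Sign Patterns That Force a Matrix to Be\\ Completely Hidden $Z$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask which sign patterns make a matrix, together with all its principal submatrices, hidden $Z$ whatever the magnitudes of its entries. The answer consists of three conditions on the signed digraph of the pattern, which can be tested in $O(n^3)$ steps. The characterization holds for every pattern when the off-diagonal signs are prescribed weakly, as they are for $Z$-matrices, and for every pattern with nonzero diagonal when they are prescribed strictly. For these patterns a feasible linear complementarity problem is solved by an explicit lexicographic minimization. In contrast, deciding whether a given hidden $Z$-matrix is completely hidden $Z$ is coNP-hard, even if only one of its off-diagonal entries is positive.

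\medskip
\noindent{\bf Keywords:} Hidden $Z$-matrix, completely hidden $Z$-matrix, sign pattern, signed digraph, linear complementarity problem.

\medskip
\noindent{\bf AMS subject classifications:} 90C33, 15B35, 05C50, 68Q17.
\end{abstract}

\section{Introduction}
For $A\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
\begin{equation}\label{feas}
z\ge 0,\qquad q+Az\ge 0,
\end{equation}
\begin{equation}\label{comp}
z^T(q+Az)=0.
\end{equation}
Mangasarian \cite{mangasarian} showed that one linear program over (\ref{feas}) solves this problem if there are $Z$-matrices $X,Y$ and vectors $r,s\ge0$ such that
\begin{equation}\label{hidden}
AX=Y,\qquad r^TX+s^TY>0.
\end{equation}
Then $A$ is a \emph{hidden $Z$-matrix}, and we call $(X,Y)$ a \emph{witness}. The theory of the class is developed in \cite{cottlepang,pang,cps,dubey}. A principal submatrix of a hidden $Z$-matrix need not be hidden $Z$. If all of them are, the matrix is \emph{completely hidden $Z$}. Jana, Dutta and Das \cite{jdd} show that this happens when $X$ and $Y$ are strictly semimonotone.

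A $Z$-matrix is completely hidden $Z$ because of its signs alone. The two worked examples of \cite{jdd},
\begin{equation}\label{source}
\left[\begin{array}{rrr}1&1&0\\-1&-1&0\\0&0&1\end{array}\right]
\quad\text{and}\quad
\left[\begin{array}{rrr}1&2&0\\0&1&0\\-1&0&1\end{array}\right],
\end{equation}
are not $Z$-matrices, and they are verified there by numerical witnesses. Yet both remain completely hidden $Z$ however the magnitudes of their nonzero entries are changed. This suggests the question of the present paper: \emph{which sign patterns force a matrix to be hidden $Z$, or completely hidden $Z$?}

We have not found this question in the literature. Apart from $Z$-patterns, the familiar examples are the triangular patterns with positive diagonal, which are covered by the results on $H$-matrices in \cite{pang}. The closest work concerns other properties. In the tradition of qualitative matrix theory \cite{brualdi}, Kakimura \cite{kakimura} characterized the problems with nonzero diagonal in which the signs of the data determine the signs of the solutions. Pratihar, Gowda and Sivakumar \cite{pgs} described the triangular and the bidiagonal southwest $Q$-matrices through signs and determinants. G\"artner and Sprecher \cite{gs} found by computer search a tridiagonal $P$-matrix that is not hidden $Z$, so a very sparse pattern is not enough.

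We answer the question with no assumption on the order or the zero structure off the diagonal. The principal condition concerns closed walks made of paths whose only positive arc is the last one: all positive arcs of such a walk must come from a single row of the matrix. Section 2 fixes notation and quotes the results we use. In Section 3 we prove the characterization (Theorem \ref{main}). We deduce a lexicographic rule for solving LCP$(q,A)$, a description of the patterns that force a hidden $Z$-matrix with positive principal minors, and a cubic time test. Finally we prove that recognizing individual completely hidden $Z$-matrices is coNP-hard (Theorem \ref{hard}).

\section{Preliminaries}
Inequalities between vectors or matrices are entrywise. We write $e$ for the vector of ones, $e_j$ for the $j$th unit vector, and $A_{\alpha\beta}$ for the submatrix of $A$ with rows in $\alpha$ and columns in $\beta$. A square matrix $A$ is called\\
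$-$ a $Z$-matrix if $a_{ij}\le0$ whenever $i\ne j$;\\
$-$ a $P$-matrix ($P_0$-matrix) if each principal minor is positive (nonnegative);\\
$-$ a $K$-matrix ($K_0$-matrix) if it is both $Z$ and $P$ (both $Z$ and $P_0$);\\
$-$ an $S$-matrix if $Ax>0$ for some $x\ge0$, equivalently for some $x>0$.

A \emph{sign pattern} is a square matrix $\Sigma=(\sigma_{ij})$ with entries in $\{-1,0,1\}$. The class $\CC(\Sigma)$ consists of the real matrices with $\operatorname{sign}a_{ij}=\sigma_{ij}$ for all $i,j$. The larger class $\CC_0(\Sigma)$ is obtained by also allowing any off-diagonal entry to be zero.

The digraph of $\Sigma$ has an arc $i\to j$, of sign $\sigma_{ij}$, whenever $i\ne j$ and $\sigma_{ij}\neq0$. Paths and cycles are directed and do not repeat vertices. A \emph{minus} path, walk or cycle has only negative arcs, and a \emph{plus} cycle has only positive arcs.

\begin{defn}
A \emph{route} from $k$ to $j$ is a path $k=v_0\to\cdots\to v_l\to j$, with $l\ge0$, in which $v_0\to\cdots\to v_l$ is a minus path. Its \emph{gate} is $v_l$, its \emph{head} is $j$, and its \emph{sign} is that of its last arc. We write $k\Rightarrow_g j$ if there is a positive route from $k$ to $j$ with gate $g$. The sets of initial vertices of the positive and of the negative routes to $j$ are denoted by $U_j^+$ and $U_j^-$.
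\end{defn}

Note that $j\notin U_j^\pm$. Since a minus walk contains a minus path with the same ends,
\begin{equation}\label{closure}
k\in U_j^\pm,\quad i\ne j,\quad i\to k\text{ negative}\quad\Longrightarrow\quad i\in U_j^\pm .
\end{equation}

\begin{defn}
A set $U$ of vertices is \emph{safe} if $\sigma_{ii}=1$ for all $i\in U$ and $U$ contains no minus cycle. A \emph{chain} is a cyclic sequence of positive routes, each starting at the head of the preceding one, in which every vertex $i$ has $\sigma_{ii}=1$. The routes may overlap. A chain is \emph{mixed} if its routes do not all have the same gate.
\end{defn}

\begin{defn}
The pattern $\Sigma$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] for every $j$, either $U_j^+$ is safe, or $\sigma_{jj}=-1$ and $U_j^-$ is safe;
\item[(A2)] there is no plus cycle;
\item[(A3)] there is no mixed chain.
\end{itemize}
\end{defn}

Admissibility is preserved when arcs or vertices are deleted. We use the following known results. For the last two see also \cite[Lemma 3.11 and Theorem 3.14]{klaus}.

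\begin{theorem}[\cite{fiedler,cps}]\label{fp}
For a $Z$-matrix $M$ the following are equivalent: $M$ is a $K$-matrix; $M$ is an $S$-matrix; $M^T$ is an $S$-matrix; $M^{-1}$ exists and is nonnegative. Principal submatrices and Schur complements of $K$-matrices are $K$-matrices. If $M$ is $K_0$ and $\varepsilon>0$, then $M+\varepsilon I$ is $K$.
\end{theorem}

\begin{theorem}[\cite{cps}]\label{rows}
If $(X,Y)$ is a witness, then $X$ is nonsingular, and there is a $K$-matrix $W$ whose $i$th row, for each $i$, is the $i$th row of $X$ or of $Y$.
\end{theorem}

\begin{theorem}[\cite{pang,cps}]\label{sp}
If an $S$-matrix $A$ is hidden $Z$ with witness $(X,Y)$, then $A$ is a $P$-matrix and $X$ is a $K$-matrix.
\end{theorem}

Theorem \ref{rows} has an immediate converse. If $X$ and $Y=AX$ are $Z$-matrices and such a $W$ exists, then the entries of a vector $u>0$ with $u^TW>0$ supply $r$ and $s$ in (\ref{hidden}). We also note that a $Z$-matrix with positive diagonal and acyclic digraph is a $K$-matrix, being triangular after a principal rearrangement.

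\section{Main results}
We begin with the statement of the characterization.

\begin{theorem}\label{main}
For a sign pattern $\Sigma$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\Sigma$ is admissible.
\item Every matrix in $\CC_0(\Sigma)$ is completely hidden $Z$.
\item Every matrix in $\CC_0(\Sigma)$ is hidden $Z$.
\end{enumerate}
If no diagonal entry of $\Sigma$ is zero, they are also equivalent to
\begin{enumerate}
\item[(iv)] Every matrix in $\CC(\Sigma)$ is hidden $Z$.
\end{enumerate}
\end{theorem}

We first construct a witness for a matrix $A$ whose pattern is admissible. Let $N=\{j:a_{jj}<0\}$ and let $\bar N$ be its complement. Let $\Gamma$ be the digraph on $\bar N$ with an arc from $k$ to $j$ whenever $k\in U_j^+$. The \emph{blocks} are the strong components of $\Gamma$ and the singletons in $N$. Number them $C_1,\dots,C_\ell$ so that no arc of $\Gamma$ leads to an earlier block and the singletons in $N$ come last.

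Suppose $C$ is a block with $|C|\ge2$. By (A1), $U_j^+$ is safe for each $j\in C$, and each element of $C$ lies in one of these sets. So every vertex of a positive route with both ends in $C$ has a positive diagonal entry. By strong connectivity any two such routes belong to a common chain. By (A3) they all have the same gate $g=g(C)$. Each $j\in C$ is the head of such a route, so $g\notin C$ and $a_{gj}>0$. Define
\[
\pi_j=\begin{cases}
a_{g(C)j}&\text{if $j$ lies in a block $C$ with $|C|\ge2$},\\
-1&\text{if $j\in N$ and $U_j^+$ is not safe},\\
1&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{suff}
If the pattern of $A$ is admissible, then $A$ has a witness $(X,AX)$ in which $X$ is block upper triangular and $\pi_C^TX_{CC}>0$ for every block $C$.
\end{lemma}
\begin{proof}
Fix $j$, let $C$ be its block, and let $\tau=\operatorname{sign}\pi_j$. The set $U=U_j^{\tau}$ is safe by (A1). Hence the matrix $M$ indexed by $U$, with diagonal entries $a_{ii}$ and off-diagonal entries $\min(a_{ik},0)$, is a $K$-matrix. Put $d_i=\max(\tau a_{ij},0)$ for $i\in U$. Vectors indexed by $U$ are extended by zeros.

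The $j$th column of $X$ will be $x=\tau e_j-z$, where $z\ge0$ is supported on $U$. We need $(Ax)_i\le0$ for $i\ne j$. If $i\notin U\cup\{j\}$, this holds because $\tau a_{ij}\le0$ and, by (\ref{closure}), $a_{ik}\ge0$ for all $k\in U$. So it suffices to arrange that
\begin{equation}\label{need}
(Az)_i\ge d_i\qquad(i\in U).
\end{equation}
If $C=\{j\}$, take $z=M^{-1}d$. Then (\ref{need}) holds since $A_{UU}\ge M$, and $\pi_jx_j=1$.

Now let $|C|\ge2$ and $g=g(C)$, so that $g\in U$ and $d_g=a_{gj}$. Set
\[
z'=M^{-1}(d-d_ge_g),\qquad h=M^{-1}e_g,\qquad
\theta=\sum_{k\in C}a_{gk}h_k,\qquad t=\frac{a_{gj}}{1+\theta},
\]
and take $z=z'+th\ge0$. The entry $(M^{-1})_{ki}$ vanishes unless $U$ contains a minus path from $k$ to $i$. Thus $z'_k>0$ would give a positive route from $k$ to $j$ with a gate other than $g$, and so $z'_C=0$. For $i\in U\setminus\{g\}$ we have $(Az)_i\ge(Mz)_i=d_i$. Also
\[
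(Az)_g\ge(Mz)_g+\sum_{k\in C}a_{gk}z_k=t+t\theta=d_g .
\]
This proves (\ref{need}). Moreover $\pi_C^Tx_C=a_{gj}-t\theta=t>0$.

Thus $X$ and $AX$ are $Z$-matrices and $\pi_C^TX_{CC}>0$. Safe sets lie in $\bar N$, so $X$ is block upper triangular by the numbering of the blocks. By Theorem \ref{fp}, $X_{\bar N\bar N}$ is a $K$-matrix. The remaining diagonal blocks are $\pm1$, so $X$ is nonsingular. Define $p$ by $p^TX=e^T$. Then $p_{\bar N}^TX_{\bar N\bar N}=e^T$, whence $p_{\bar N}\ge0$.

If $i\in N$ and $i\to j$ is positive, then $U_j^+$ is not safe, so $j\in N$. Hence $A_{N\bar N}\le0$. By (A2), the matrix indexed by $N$ with diagonal entries $-a_{ii}$ and off-diagonal entries $-\max(a_{ij},0)$ is a $K$-matrix, and it is at most $-A_{NN}$. So there is a $y\ge0$, supported on $N$, with
\begin{equation}\label{y}
A^Ty\le0,\qquad (A^Ty)_j<0\quad(j\in N).
\end{equation}
Take $s=\lambda y$ and $r=p-A^Ts$. For large $\lambda$ both are nonnegative, and $r^TX+s^TAX=e^T>0$.
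\end{proof}

For the converse we need counterexamples that survive small perturbations, since an entry of a matrix in $\CC(\Sigma)$ can be made small but not zero. The next lemma lets us work inside a principal subpattern. It is a variant of the Schur complement computation used in \cite{cps,jdd}.

\begin{lemma}\label{minor}
Let $A$ be hidden $Z$, let $\alpha$ be a nonempty index set, and let $\gamma$ be its complement.
\begin{enumerate}[(a)]
\item If $A_{\alpha\gamma}=0$, then $A_{\alpha\alpha}$ is hidden $Z$.
\item If all principal minors of $A_{\gamma\gamma}$ are nonzero, then $A_{\alpha\alpha}-A_{\alpha\delta}A_{\delta\delta}^{-1}A_{\delta\alpha}$ is hidden $Z$ for some, possibly empty, $\delta\subseteq\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $X,Y,W$ as in Theorem \ref{rows}. Let $T$ have the row blocks $T_\alpha=I$ and $T_\gamma=-W_{\gamma\gamma}^{-1}W_{\gamma\alpha}\ge0$. Then $X'=(XT)_\alpha$ and $Y'=(YT)_\alpha$ are $Z$-matrices. The Schur complement $(WT)_\alpha$ is a $K$-matrix made of rows of $X'$ and $Y'$. So any $A'$ with $A'X'=Y'$ is hidden $Z$.

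In case (a), $A_{\alpha\alpha}X'=Y'$. In case (b), let $\delta$ consist of those $i\in\gamma$ for which row $i$ of $W$ was taken from $Y$. Since $(WT)_\gamma=0$, we have $(XT)_{\gamma\setminus\delta}=0$ and $(YT)_\delta=0$. Hence $(XT)_\delta=-A_{\delta\delta}^{-1}A_{\delta\alpha}X'$. Substitute this in $Y'=A_{\alpha\alpha}X'+A_{\alpha\delta}(XT)_\delta$.
\end{proof}

We also need to pass to a limit in the witnesses. For this we choose them so that $X_{ij}Y_{ij}=0$ off the diagonal. Complementary forms of this kind are studied by Morris \cite{morris}.

\begin{lemma}\label{limit}
Let $B$ be an $S$-matrix with no zero principal minor. If $B$ is a limit of hidden $Z$-matrices, then there is a $K_0$-matrix $X$ with unit diagonal such that $BX$ is a $Z$-matrix.
\end{lemma}
\begin{proof}
Let $A$ be a hidden $Z$-matrix so close to $B$ that it is an $S$-matrix with no zero principal minor. By Theorem \ref{sp} it has a witness $(X^0,Y^0)$ with $X^0$ a $K$-matrix. Choose $p>0$ with $p^TX^0>0$. Fix $j$ and maximize $p^Tx$ subject to
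\[
x_j=1,\qquad x_i\le0,\quad (Ax)_i\le0\quad(i\ne j).
\]
The objective is at most $p_j$, and a positive multiple of $X^0e_j$ is feasible. So there is an optimal $x$, and $p^Tx>0$.

Suppose $x_i<0$ and $(Ax)_i<0$ for some $i\ne j$. For small $\varepsilon>0$, the vector $x'=x+\varepsilon X^0e_i$ satisfies the inequality constraints, $0<x'_j\le1$ and $p^Tx'>p^Tx$. Then $x'/x'_j$ is better than $x$, which is impossible. Therefore $x_\beta=-A_{\beta\beta}^{-1}A_{\beta j}$, where $\beta=\{i:x_i<0\}$.

These optimal vectors are the columns of a $Z$-matrix $X(A)$ with unit diagonal such that $AX(A)$ is a $Z$-matrix. Since $p^TX(A)>0$, it is a $K$-matrix. The formula for $x_\beta$ shows that $X(A)$ stays bounded as $A\to B$. Any limit point is the required $X$.
\end{proof}

By an \emph{obstruction} in $\Sigma$ we mean a matrix $B\in\CC_0(\Sigma_{\alpha\alpha})$, for some $\alpha$, which is not hidden $Z$ and which, if the diagonal of $\Sigma$ has no zero, is not even a limit of hidden $Z$-matrices.

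\begin{lemma}\label{obsone}
If (A1) fails, then $\Sigma$ has an obstruction.
\end{lemma}
\begin{proof}
Suppose $U_j^\tau$ is not safe. We claim that there is a route $v_0\to\cdots\to v_l\to j$ of sign $\tau$, with $\sigma_{v_tv_t}=1$ for $t\ge1$, such that either $\sigma_{v_0v_0}\le0$, or $\sigma_{v_0v_0}=1$ and there is a negative arc $v_c\to v_0$ with $1\le c\le l$. If some vertex of $U_j^\tau$ has a nonpositive diagonal entry, take a shortest route of sign $\tau$ from such a vertex. Otherwise $U_j^\tau$ contains a minus cycle. Take a shortest route of sign $\tau$ starting on it, and put the other vertices of the cycle in front, in their cyclic order. We call the route, together with the arc $v_c\to v_0$ in the second case, a \emph{lasso}.

Let (A1) fail at $j$. Select a positive lasso, and if $\sigma_{jj}=-1$ select a negative one as well. Define $B$ on their vertices as follows. The diagonal entries are $\sigma_{ii}$, the selected arcs into $j$ have entries $\pm1$ according to their signs, the other selected arcs have entries $-3$, and all remaining entries are zero. In particular $(Bx)_j=\sigma_{jj}x_j$.

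Consider any $x$ with
\begin{equation}\label{cone}
x_i\le0,\qquad (Bx)_i\le0\qquad(i\ne j).
\end{equation}
With $z_i=-x_i\ge0$ for $i\ne j$, this gives
\begin{equation}\label{lasso}
\sigma_{ii}z_i\ge b_{ij}x_j+3\sum_{k:\,b_{ik}=-3}z_k\qquad(i\ne j).
\end{equation}
Suppose that $x_j$ has the sign of a selected lasso, and scale so that $|x_j|=1$. Along that lasso, (\ref{lasso}) gives $\sigma_{v_lv_l}z_{v_l}\ge1$, and then successively
\[
\sigma_{v_tv_t}z_{v_t}\ge3z_{v_{t+1}}-1\ge2z_{v_{t+1}}\ge 2\qquad(t=l-1,\dots,0).
\]
This is impossible if $\sigma_{v_0v_0}\le0$. In the other case it gives $z_{v_0}\ge2z_{v_c}\ge2$, while row $v_c$ gives $z_{v_c}\ge3z_{v_0}-1\ge2z_{v_0}$, again a contradiction. Thus $x_j\le0$, and $x_j=0$ if $\sigma_{jj}=-1$. In all cases $x_j\le0$ and $(Bx)_j\le0$. But by Theorem \ref{rows}, the $j$th column of $X$ in a witness would satisfy (\ref{cone}) and $\max\{x_j,(Bx)_j\}>0$. So $B$ is not hidden $Z$.

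Now assume that the diagonal has no zero. If $x_j=0$ in (\ref{lasso}), then $z_{v_0}=0$ on each lasso, because either $-z_{v_0}\ge0$ or $z_{v_0}\ge3z_{v_c}\ge9z_{v_0}$. It follows in turn that all $z_{v_t}$ vanish, so $x=0$. Hence every nonzero solution of (\ref{cone}) has $x_j<0$ and $(Bx)_j<0$. If $B$ were a limit of hidden $Z$-matrices, the normalized $j$th columns of their matrices $X$ would have a limit point $x\ne0$ satisfying (\ref{cone}) and $\max\{x_j,(Bx)_j\}\ge0$. This is a contradiction.
\end{proof}

Condition (A3) needs more work, because the routes of a chain can cross one another. We first determine the shape of a minimal mixed chain. A \emph{run} of a mixed chain is a maximal sequence of cyclically consecutive routes with the same gate.

\begin{lemma}\label{shape}
Assume (A1). Among all mixed chains take one with the fewest routes and, subject to this, the smallest total length. Then the following hold.
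\begin{enumerate}[(a)]
\item Each gate occurs in exactly one run, which has one or two routes.
\item In a run $j_0\Rightarrow_g j_1\Rightarrow_g j_2$, the vertex $j_2$ lies on the first route, and no negative arc of the chain enters $j_1$.
\item Either the routes have distinct heads, or the chain has the form
\begin{equation}\label{eight}
j_2\Rightarrow_g j_1\Rightarrow_g j_2\Rightarrow_{g'}j_3\Rightarrow_{g'}j_2
\end{equation}
with $j_1,j_2,j_3$ distinct.
\item The negative arcs of the chain contain no cycle.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following observation. Let $R$ be a positive route from $k$ to $j$ with gate $g$, and let $g\to j'$ be a positive arc with $j'\ne j$. If $j'$ is not on $R$, then changing the last arc gives $k\Rightarrow_g j'$. If $j'$ is on $R$, then a final segment of $R$ gives $j'\Rightarrow_g j$.

(a) Suppose the chain contains $j_0\Rightarrow_g j_1\Rightarrow_g j_2\Rightarrow_g j_3$. If $j_3$ is not on the first route, or not on the second, the observation gives a mixed chain with fewer routes. So $j_3$ is on both, and in particular $j_3\Rightarrow_g j_2$. Follow the first route until it first meets $\{j_2,j_3\}$. If it meets $j_2$, continue to $g$ along a minus path avoiding $j_3$. This gives $j_0\Rightarrow_g j_3$. If it meets $j_3$, continue to $g$ along a minus path avoiding $j_2$. This gives $j_0\Rightarrow_g j_2$. Either way the number of routes drops. So a run has at most two routes.

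Suppose two runs have the gate $g$, and start with $k\Rightarrow_g j$ and $k'\Rightarrow_g j'$. The chain is then
\[
k\Rightarrow_g j,\quad F,\quad k'\Rightarrow_g j',\quad F',
\]
where each of the sequences $F,F'$ ends with a route whose gate is not $g$. If $k'\Rightarrow_g j$, this route and $F$ form a mixed chain with fewer routes. Otherwise $j\ne j'$, and the observation gives $j\Rightarrow_g j'$. Then $k\Rightarrow_g j\Rightarrow_g j'$ and $F'$ form a mixed chain with fewer routes.

(b) If $j_2$ were not on the first route, we could replace the run by $j_0\Rightarrow_g j_2$. Next, number the routes $R_1,\dots,R_m$ so that the run is $R_1,R_2$. If a negative arc of the chain enters $j_1$, then $j_1$ is an interior vertex of some $R_t$. Here $t\ge3$, so by (a) the gate of $R_t$ is not $g$. Then $R_1$, the final segment of $R_t$ from $j_1$, and $R_{t+1},\dots,R_m$ form a mixed chain with fewer routes.

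(c) A repeated head splits the chain into two chains, neither of which can be mixed. Each has at least two routes, and their gates differ. By (a) the chain has the form (\ref{eight}). If $j_1=j_3$, then $j_2\Rightarrow_g j_1\Rightarrow_{g'}j_2$ would be a mixed chain with fewer routes.

(d) Suppose $\Omega$ is such a cycle. Let $R$ be a route of the chain that uses an arc of $\Omega$, and let $j$ be its head. Then $\Omega$ meets $U_j^+$. If $j$ were not on $\Omega$, then (\ref{closure}) would put all of $\Omega$ in $U_j^+$, contrary to (A1) and $\sigma_{jj}=1$. So some arc of $\Omega$ enters $j$. Choose a route $\varphi(R)$ of the chain that contains this arc. It has $j$ as an interior vertex, so $\varphi(R)\ne R$.

The map $\varphi$ acts on the finite set of routes that use an arc of $\Omega$, and so it has a periodic orbit. For each $R$ in the orbit, delete from $\varphi(R)$ the part that precedes the head of $R$. The shortened routes form a chain with no more routes and a smaller total length. It cannot be mixed. By (a), the orbit is therefore a run of two routes. But both heads of this run are entered by arcs of $\Omega$, contrary to (b).
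\end{proof}

\begin{lemma}\label{obsthree}
If (A1) holds and (A3) fails, then $\Sigma$ has an obstruction.
\end{lemma}
\begin{proof}
Take the chain of Lemma \ref{shape}. Define $B$ on its vertices by placing $1$ on the diagonal, $L$ on its positive arcs, $-L^2$ on its negative arcs and $0$ elsewhere. Every principal minor is a polynomial in $L$ with constant term $1$. So we may fix $L\ge10$ for which none of them vanishes. By Lemma \ref{shape}(d), replacing the entries $L$ by zero leaves a $K$-matrix. Hence $B$ is an $S$-matrix.

Suppose that $B$ is a limit of hidden $Z$-matrices, and take $X$ from Lemma \ref{limit}. Let $H$ be the set of heads of the chain. If the heads are distinct, put $w_j=2$ when $j$ is the second head of a run of two routes, and $w_j=3$ for the other $j\in H$. In the case (\ref{eight}), put $w_{j_1}=w_{j_3}=2$ and $w_{j_2}=3$. We shall show that
\begin{equation}\label{neg}
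w^TX_{HH}<0.
\end{equation}
This is a contradiction: for small $\varepsilon>0$ it gives $w^T(X_{HH}+\varepsilon I)<0$, and the inverse of $X_{HH}+\varepsilon I$ is nonnegative by Theorem \ref{fp}, so that $w\le0$.

Fix $j\in H$ and put $z=e_j-Xe_j$. Then $z\ge0$, $z_j=0$, and
\begin{equation}\label{col}
(Bz)_i\ge b_{ij}\qquad(i\ne j).
\end{equation}
We must prove $\sum_{k\in H}w_kz_k>w_j$. This is clear if $\sum_{k\in H}z_k\ge2$, so assume that $\sum_{k\in H}z_k<2$.

Let $v_0\to\cdots\to v_l\to j$ be any route of the chain with head $j$. All positive arcs of the chain end in $H$. Thus row $v_t$ of (\ref{col}) gives
\[
z_{v_{t+1}}\le\frac{z_{v_t}+2L-b_{v_tj}}{L^2}\qquad(0\le t<l).
\]
We have $v_0\in H$, $b_{v_tj}\ge-L^2$ and $(2+2L)/L^2\le0.22$. By induction $z_{v_t}<2$ for all $t$. Furthermore,
\begin{equation}\label{small}
z_{v_t}\le0.22\ \ (1\le t\le l)\quad\text{if no negative arc of the chain enters $j$.}
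\end{equation}
For the gate $g=v_l$, (\ref{col}) gives
\[
z_g+L\sum_{k:\,b_{gk}=L}z_k\ge L .
\]
The sum is therefore at least $1-2/L\ge0.8$. Since $z_j=0$, Lemma \ref{shape}(a) shows that the run of $g$ has two routes, and that its other head $k$ satisfies $z_k\ge0.8$.

Suppose the heads are distinct. If $j$ were the first head of this run, then by Lemma \ref{shape}(b) no negative arc of the chain would enter $j$, and $k=v_t$ for some $t$. Here $t\ge1$, because $v_0$ is a head of another run. This contradicts (\ref{small}). So $j$ is the second head, and $w_kz_k\ge2.4>2=w_j$.

In the case (\ref{eight}), if $j\in\{j_1,j_3\}$ then $k=j_2$, and again $w_kz_k\ge2.4>w_j$. If $j=j_2$, the argument applies to both routes with head $j$. It gives $w_{j_1}z_{j_1}+w_{j_3}z_{j_3}\ge3.2>3=w_j$. This proves (\ref{neg}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\Sigma$ is admissible, so is the pattern of every principal submatrix of a matrix in $\CC_0(\Sigma)$. Thus Lemma \ref{suff} shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv).

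Let $\Sigma$ be inadmissible. If (A1) or (A3) fails, there is an obstruction by Lemmas \ref{obsone} and \ref{obsthree}. Otherwise there is a plus cycle. It has a vertex $i$ with $\sigma_{ii}\le0$, or else its arcs would form a mixed chain. Define $B$ on the cycle with the diagonal of $\Sigma$, with $2$ on the arcs of the cycle and with $0$ elsewhere. Then $Be>0$ and $b_{ii}\le0$, so $B$ is not hidden $Z$ by Theorem \ref{sp}. If $\sigma_{ii}=-1$, the same argument applies to all nearby matrices. Hence an obstruction $B\in\CC_0(\Sigma_{\alpha\alpha})$ exists in every case.

Let $A$ be the direct sum of $B$ and $\operatorname{diag}(\sigma_{ii}:i\notin\alpha)$. Then $A\in\CC_0(\Sigma)$, and $A$ is not hidden $Z$ by Lemma \ref{minor}(a). So (iii) fails. Suppose further that the diagonal has no zero. For small $\varepsilon>0$, the matrix $A+\varepsilon\Sigma\in\CC(\Sigma)$ has no zero principal minor on the complement of $\alpha$. All the Schur complements in Lemma \ref{minor}(b), formed from $A+\varepsilon\Sigma$, tend to $B$ as $\varepsilon\to0$. Since $B$ is not a limit of hidden $Z$-matrices, $A+\varepsilon\Sigma$ is not hidden $Z$ for small $\varepsilon$. So (iv) fails.
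\end{proof}

\begin{remk}\label{zero}
The hypothesis on the diagonal is needed for (iv). The pattern
\[
\Sigma=\left[\begin{array}{ccc}0&-&0\\+&+&+\\0&0&+\end{array}\right]
\]
is not admissible, since $1\in U_3^+$. For $A\in\CC(\Sigma)$, however, the columns $e_1-(a_{21}/a_{22})e_2$, $e_2$ and $e_3-(a_{23}/a_{21})e_1$ form a $K$-matrix $X$ for which $AX$ is a $Z$-matrix. So $A$ is hidden $Z$.
\end{remk}

For an admissible pattern, the complementarity problem can be solved without computing a witness.

\begin{corol}\label{lex}
Let the pattern of $A$ be admissible and let (\ref{feas}) be feasible. Put $f_t(z)=\sum_{j\in C_t}\pi_jz_j$. Then $(f_\ell,f_{\ell-1},\dots,f_1)$ attains a lexicographic minimum over (\ref{feas}), and every minimizer solves LCP$(q,A)$.
\end{corol}
\begin{proof}
By (\ref{y}), the inequality $y^T(q+Az)\ge0$ bounds $z_j$ on the feasible set for $j\in N$. So every $f_t$ is bounded below there, and the successive minima are attained. Suppose a minimizer has $z_j>0$ and $(q+Az)_j>0$, where $j\in C_t$. Take $X$ from Lemma \ref{suff}. As $X$ and $AX$ are $Z$-matrices, $z-\varepsilon Xe_j$ is feasible for small $\varepsilon>0$. This step leaves $f_\ell,\dots,f_{t+1}$ unchanged and lowers $f_t$, a contradiction.
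\end{proof}

We next specialize Theorem \ref{main} to $P$-matrices and to patterns without zeros.

\begin{corol}\label{hk}
Every matrix in $\CC(\Sigma)$ is both hidden $Z$ and $P$ if and only if $\Sigma$ has a positive diagonal, no minus cycle and no mixed chain.
\end{corol}
\begin{proof}
The three conditions imply admissibility. They also imply that each $A\in\CC(\Sigma)$ becomes a $K$-matrix when its positive off-diagonal entries are replaced by zero. So $A$ is an $S$-matrix, and Theorems \ref{main} and \ref{sp} apply. Conversely, a $P$-matrix has a positive diagonal, so Theorem \ref{main} excludes mixed chains. If there is a minus cycle of length $l$, put $-2$ on its arcs, $1$ on the diagonal and small entries of the prescribed signs elsewhere. Then a principal minor is close to $1-2^l<0$.
\end{proof}

\begin{corol}\label{full}
Let $n\ge4$, and let $\Sigma$ have a positive diagonal and no zero entry. If every matrix in $\CC(\Sigma)$ is hidden $Z$, then all off-diagonal entries of $\Sigma$ are negative.
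\end{corol}
\begin{proof}
By Theorem \ref{main}, $\Sigma$ is admissible. There are no two consecutive positive arcs $k\to i\to j$. Indeed, they lie on a plus cycle if $k=j$ or if $j\to k$ is positive, and otherwise $i\Rightarrow_i j\Rightarrow_k i$ is a mixed chain. Now suppose that $i\to j$ is positive, and take distinct $k,l\notin\{i,j\}$. The arcs $k\to i$ and $l\to i$ are negative, so $i,k,l\in U_j^+$. This set is safe. Hence $i\to k$ and $i\to l$ are positive, and so is one of $k\to l$ and $l\to k$. This produces two consecutive positive arcs.
\end{proof}

The following examples illustrate these results.

\begin{examp}
In both matrices (\ref{source}) the only positive arc is $1\to2$, so there is no chain and no plus cycle. The set $U_2^+$ is $\{1\}$ for the first and $\{1,3\}$ for the second, and it is safe in both cases. So both patterns are admissible.
\end{examp}

\begin{examp}
Let $A$ be upper Hessenberg, with positive diagonal, nonnegative entries above the diagonal and nonpositive subdiagonal. A minus path descends through consecutive indices, and a positive arc ascends. Since a route does not pass through its own head, every positive route ends at a larger index than it starts from. So there is no chain. By Corollary \ref{hk}, $A$ is a hidden $Z$-matrix and a $P$-matrix, however large its off-diagonal entries are. By Corollary \ref{lex}, LCP$(q,A)$ is solved by minimizing $z_n,z_{n-1},\dots,z_1$ in this order over (\ref{feas}).
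\end{examp}

\begin{examp}
Consider
\[
\Sigma_1=\left[\begin{array}{ccc}+&+&+\\-&+&-\\-&-&+\end{array}\right],\qquad
\Sigma_2=\left[\begin{array}{ccccc}+&-&0&0&0\\+&+&+&0&0\\0&-&+&-&0\\0&0&+&+&+\\0&0&0&-&+\end{array}\right].
\]
The pattern $\Sigma_1$ is admissible. It has a minus cycle and a block $\{2,3\}$ with gate $1$, and it shows that $n\ge4$ is needed in Corollary \ref{full}. Its transpose violates (A1) at $j=1$.

Every matrix in $\CC(\Sigma_2)$ is a $P$-matrix, by the three-term recurrence for tridiagonal determinants. But $3\Rightarrow_2 1\Rightarrow_2 3\Rightarrow_4 5\Rightarrow_4 3$ is a mixed chain of the form (\ref{eight}). Thus $\CC(\Sigma_2)$ contains tridiagonal $P$-matrices that are not hidden $Z$ (compare \cite{gs}).
\end{examp}

Admissibility can be decided without listing the chains.

\medskip
\noindent\textbf{Algorithm:}\\
Step I: For each $j$, compute $U_j^+$ and $U_j^-$ by backward searches along negative arcs, avoiding $j$. Reject if (A1) or (A2) fails.\\
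Step II: Form $\Gamma$ and its strong components.\\
Step III: For each component $C$ with $|C|\ge2$ and each $j\in C$, search forward from $C\setminus\{j\}$ along negative arcs, avoiding $j$. Record the reached vertices that have a positive arc to $j$. Reject if two different vertices are recorded for the same $C$, and accept otherwise.

\medskip
The heads of a chain lie in one component. Step III records exactly the gates of the positive routes with both ends in $C$, and any two such routes lie in a common chain. So the test is correct. It uses $O(n)$ searches and acyclicity tests of $O(n^2)$ steps each, hence $O(n^3)$ steps in all.

We finally show that the corresponding question for a single matrix is hard.

\begin{theorem}\label{hard}
It is coNP-hard to decide whether a hidden $Z$-matrix is completely hidden $Z$. This holds even for matrices with polynomially bounded integer entries, a positive diagonal and exactly one positive off-diagonal entry.
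\end{theorem}
\begin{proof}
Let $G$ be a graph with $m$ vertices and let $1\le k<m$. Deciding whether $G$ has a clique of size $k$ is NP-complete \cite{karp}. Let $D$ be the strictly upper triangular part of the adjacency matrix of $G$. Put
\[
\varepsilon=m^{-4},\qquad M=I-\varepsilon D,\qquad \theta=k+\varepsilon\binom k2,\qquad \theta'=k+\frac12,
\]
\[
A=\left[\begin{array}{ccc}\theta&m+1&-e^T\\0&\theta'&-e^T\\-e&-e&M\end{array}\right].
\]
The first two indices are called $1$ and $2$, and the others are the vertices of $G$. A principal submatrix that omits $1$ or $2$ is a $Z$-matrix, hence hidden $Z$. Let $B$ be the principal submatrix on $\{1,2\}\cup\beta$, where $\beta$ is a set of vertices spanning $\mu$ edges. Put $u=M_{\beta\beta}^{-1}e\ge0$ and $f=e^Tu$. The Neumann series gives
\[
f=|\beta|+\varepsilon\mu+\rho,\qquad 0\le\rho\le\sum_{l\ge2}\varepsilon^lm^{l+1}<\varepsilon .
\]
Also $\varepsilon(\mu+1)<1/2$. So $f<m+1$ and $f\ne\theta'$, and $\theta\le f<\theta'$ holds exactly when $\beta$ is a clique of size $k$. For the column vectors $x=(1,0,u)$ and $x'=(0,1,u)$ we have
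\[
Bx=(\theta-f,\,-f,\,0),\qquad Bx'=(m+1-f,\ \theta'-f,\ 0).
\]

Suppose $f<\theta$. Obtain $X$ from $I$ by replacing its second column by $e_2-\frac{m+1}{\theta-f}x$. Then $X$ is a $K$-matrix and $BX$ is a $Z$-matrix. So $B$ is hidden $Z$.

Suppose $f>\theta'$. Obtain $X$ from $I$ by replacing its second column by $-x'$. Then $X$ and $BX$ are $Z$-matrices. The first row of $X$ and the other rows of $BX$ form
\[
W=\left[\begin{array}{ccc}1&0&0\\0&f-\theta'&-e^T\\-e&0&M_{\beta\beta}\end{array}\right].
\]
This has a positive diagonal and an acyclic digraph, so it is a $K$-matrix. Again $B$ is hidden $Z$. Since $m>k$, this case includes $B=A$.

Suppose $\theta\le f<\theta'$. For small $t>0$ we have $B(x'+t(0,0,u))>0$, so $B$ is an $S$-matrix. Its principal minor on $\{1\}\cup\beta$ equals $\theta-f\le0$. By Theorem \ref{sp}, $B$ is not hidden $Z$.

Thus $A$ is hidden $Z$, and its principal submatrices that are not hidden $Z$ correspond one to one to the cliques of size $k$. The integer matrix $2m^4A$ has the same properties.
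\end{proof}

\begin{remk}
Unless NP $=$ coNP, no refinement of the sufficient condition in \cite{jdd} can characterize completely hidden $Z$-matrices by a certificate of polynomial size that is checkable in polynomial time.
\end{remk}

\section{Conclusion}
The sign patterns that force the hidden $Z$ property also force it in every principal submatrix, and they are exactly those satisfying (A1)--(A3). This holds for all patterns when off-diagonal entries are allowed to vanish, and for all strict patterns with nonzero diagonal. The conditions can be tested in cubic time, and they yield both a witness and a lexicographic solution of the complementarity problem. For an individual matrix, one positive off-diagonal entry already makes the completely hidden $Z$ property coNP-hard to decide. For strict patterns with zeros on the diagonal, admissibility is sufficient but, by Remark \ref{zero}, not necessary. We leave that case open.

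\end{document}
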